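# Geometric Density in High-Order Tensors: Almost Free in the Size, Exponential in the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the peeling method D-Cube be given a guarantee for geometric average mass, and at what price? Its known θN-approximation for N-way tensors concerns only arithmetic average mass. The standard remedy guesses the shape of the best subtensor, which takes about log^{N−1} L runs on a tensor of side L.

We show that the dependence on L can be almost entirely removed, while the dependence on N cannot. Our method, G-Cube, is (1) **Almost Linear**: for every fixed N and ε, it finds an (N+ε)-approximation among m weighted tuples in expected time O(m log\* m); (2) **Disk-Based**: a variant keeps the memory bound of D-Cube and nearly its ratio θN; and (3) **Nearly Optimal in the Order**: its overhead is 2^{O(N log N)}. Unless 3SAT has a 2^{s^{1−Ω(1)}}-time algorithm on formulas of size s, overhead 2^{N^{1−γ}} cannot achieve even ratio 2^{N^{1−γ}}, for any γ > 0.

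## 1 Introduction

From which dimension should a peeling algorithm remove values next? D-Cube, due to Shin, Hooi, Kim and Faloutsos [1], leaves this decision to a *dimension-selection policy*. Choosing the longest side gives a θN-approximation when mass is divided by the arithmetic mean of the side lengths. However, the network attacks and Wikipedia bots listed in [1] were found with the *geometric* mean, for which neither policy of [1] has a guarantee.

One might hope that a better policy would close this gap at no extra cost. We determine how far that hope is justified.

**Table 1:** Guarantees for geometric average mass on a relation R, for fixed N and ε.

| Method | Ratio | Total size of the relations peeled |
|---|---|---|
| D-Cube, either policy [1] | Ω(√L) (Example 1) | $\lvert R\rvert$ |
| Enumerating shapes [4, 10] | N | $\lvert R\rvert\, L^{\Theta(N)}$ |
| Geometric grid of shapes (cf. [5, 11]) | N+ε | $O(\lvert R\rvert\log^{N-1}L)$ |
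| **G-Cube** | N+ε | $O(\lvert R\rvert)$ in expectation |

### 1.1 Our Contributions

- **Almost Linear:** For fixed N, G-Cube reduces the problem to instances of known shape and expected total size O(|R|), in expected time O(|R| log\* |R|) (Theorems 1 and 2). For binary matrices, that is, directed graphs, we also obtain a deterministic linear-time (2+ε)-approximation (Theorem 3).
- **Disk-Based:** The reduction accesses tuples sequentially and keeps only per-value counters in memory (Theorem 1).
- **Nearly Optimal in the Order:** Exact maximization is NP-hard (Theorem 4). Under a weak form of the exponential time hypothesis, either the time or the ratio must be nearly exponential in N (Theorem 5). Given a recent hardness result for densest k-subgraph, every ratio polynomial in N is NP-hard (Theorem 6).

### 1.2 Related Work

**Directed Densest Subgraph.** For N = 2 the measure is that of Kannan and Vinay [3]. Charikar [4] gave exact and 2-approximate algorithms that try all side ratios, and a geometric grid reduces the guesses to O(ε⁻¹ log L) [5]. Khuller and Saha [6] proposed a linear-time algorithm without guesses, but Ma et al. [7] gave a counterexample to its ratio. Our Lemma 3 is a tensor version of the [x,y]-core argument of [7]. The closest idea to our Lemma 1 is the observation of Mitrović and Pan [8] that one peeling step shrinks the graph for a given lopsided guess. We bound the total size over all guesses, for any order and any weights. For undirected graphs, a linear-time approximation scheme is known [9].

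**Higher Orders.** The tensor measure comes from [2]. Chen et al. [10] study it for meta-path instances in heterogeneous networks. They obtain exact and N-approximate algorithms by enumerating shapes and weighting the dimensions accordingly, and [11] replaces enumeration by covering. Our solvers for a known shape follow this standard approach. We know of no earlier hardness result for the measure.

**Techniques.** Shifted grids go back to [12]. Gaps obtained from products of subexponential size appear in [13], and products derandomized by expander walks appear in [19].

### 1.3 Organization of the Paper

Section 2 states the problem. Section 3 presents and analyzes G-Cube. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries and Problem Definition

### 2.1 Notations and Concepts

A relation $R$ has $N\ge2$ dimension attributes, and each tuple $t$ has a mass $t[X]>0$. It is *binary* if all masses are 1. Let $R_n$ be the set of values in dimension $n$, and let $L=\max_n|R_n|$. Nonempty sets $B_n\subseteq R_n$ span a subtensor $B$, whose mass $M_B$ is the total mass of its tuples. The mass of a value in $B$ is the mass of the tuples of $B$ having that value.

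For $x\in\mathbb R^N$, we write $\bar x$ for the mean of its coordinates. Vectors are compared coordinatewise, and $z_+=\max(z,0)$. Values are coded as array indices. Real arithmetic, logarithms and uniform random numbers have unit cost in our upper bounds.

### 2.2 Density Measure

The *geometric average mass* of $B$ is
$$\rho(B)=M_B\Big/\Big(\prod_n|B_n|\Big)^{1/N}.$$
Fix a maximizer $B^*$ and let $\rho^*=\rho(B^*)$. Its *profile* is the vector $x^*$ with $x^*_n=\ln(M_{B^*}/|B^*_n|)$, so that $\bar x^*=\ln\rho^*$.

If $X_{\max}$ is the largest tuple mass, then $X_{\max}\le M_{B^*}\le|R|X_{\max}$. Hence $x^*$ lies in the cube $Q_0$ of side $2\ln|R|+1$ whose lower corner has all coordinates $\ln(X_{\max}/|R|)$. All cubes are half-open.

### 2.3 Problem Definition

**Problem 1 (Geometric Densest Subtensor).** **(1) Given:** a relation $R$ and a ratio $\alpha\ge1$. **(2) Find:** a subtensor $B$ with $\rho(B)\ge\rho^*/\alpha$.

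D-Cube starts from $B=R$. Each iteration selects a dimension $i$ and removes all its values of mass at most $\theta M_B/|B_i|$. The densest subtensor seen is returned. The *maximum cardinality* policy selects the largest $|B_i|$. The *maximum density* policy selects the removal that leaves the highest density.

**Example 1 (Both Policies Fail).** Let $N=2$ and $\theta=1$, and let $k$ be a large multiple of 4. Take a $k\times k$ diagonal with entries 4. Add a new row with entries 1 in $k$ new columns, so that $\rho^*\ge\sqrt k$. Add $k/4$ more rows, each with one entry $1/k$ in the first diagonal column.

Selecting rows removes the last $k/4$ rows and leaves density $5/\sqrt2+o(1)<3.54$. Selecting columns removes the $k$ new columns and leaves density $4/\sqrt{1.25}+o(1)>3.57$. Columns are also more numerous, so both policies select them. Every subtensor seen during or after this iteration has density below 5.

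## 3 Proposed Method

Peeling works once $x^*$ is known approximately. G-Cube covers the possible profiles by cubes and gives each cube only the tuples that could matter there.

### 3.1 Algorithm

#### 3.1.1 Overall Structure (Algorithm 1)

A *piece* is a pair $(S,Q)$ of a set $S\subseteq R$ and a cube $Q$. The parameters are a loss $\varepsilon\in(0,1/4]$ and a resolution $h\in(0,N]$.

> **Algorithm 1: G-Cube**
> 1. Start with the piece $(R,Q_0)$ and $w\leftarrow2\ln|R|+1$.
> 2. **While** $w/N>e^{40}/\varepsilon$: set $u\leftarrow w/N$ and $w\leftarrow N(\ln u)^5$, and replace each piece $(S,Q)$ by $split(S,Q,w,\varepsilon/u)$.
> 3. Replace each piece $(S,Q)$ by $split(S,Q,h,\varepsilon/2)$.
> 4. Run a solver from Section 3.1.3 on each piece.
> 5. **Return** the subtensor of $R$ spanned by the values of the densest result.

#### 3.1.2 Splitting a Piece (Algorithm 2)

For $t\in S$, let $c_n(t)$ be the number of tuples of $S$ that share the $n$-th value of $t$.

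> **Algorithm 2:** $split(S,Q,w',\eta)$, where $Q=\prod_n[l_n,l_n+w)$
> 1. $\sigma_n(t)\leftarrow\min\{\ln(N\,t[X]\,c_n(t)/\eta),\ l_n+w\}$ for all $t$ and $n$.
> 2. $S'\leftarrow\{t\in S:\sigma(t)\ge l\}$. If $S'$ is empty, return no pieces.
> 3. $\mu\leftarrow2\ln\big(\frac1{|S|}\sum_{t\in S'}e^{\bar\sigma(t)/2}\big)$ and $\Gamma\leftarrow\ln(4N/\eta)+N+N\ln(1+w/N)$.
> 4. Take a grid of side $w'$, shifted uniformly and independently in each coordinate.
> 5. Copy each $t\in S'$ to every cell $\prod_n[p_n,p_n+w')$ such that $l_n-w'<p_n\le\sigma_n(t)$ for all $n$ and
> $$\sum_n(\sigma_n(t)-p_n-w')_+\le D(t):=N(\bar\sigma(t)-\mu+\Gamma).$$
> 6. **Return** the cells that received tuples, each with its tuples.

We will see that $t$ is dispensable unless $x^*\le\sigma(t)$, and that $\bar x^*\ge\mu-\Gamma$. These inequalities confine the profiles relevant to $t$ to a simplex, which is small on average.

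#### 3.1.3 Dimension Selection and Other Solvers

Let $x$ be the lower corner of the cube of a final piece $(S,Q)$, and let $\tau_n=(1-\varepsilon)e^{x_n}/N$. Each solver works inside $S$.

- **Disk-based peeling:** Run D-Cube with $\theta>1$, always selecting the dimension that maximizes $e^{x_n}|B_n|$. It suffices to record the density at the start of each iteration. The selected side shrinks by a factor of at least $\theta$ [1], so the time is $O(N^2|S|(1+\log_\theta L))$.
- **In-memory peeling:** Delete values of dimension $n$ with mass below $\tau_n$, for any $n$, until none remains. With a queue, this takes $O(N|S|)$ time.
- **Minimum cut:** Maximize $M_B-\frac{1-2\varepsilon}N\sum_ne^{x_n}|B_n|$. This maximum-weight closure problem is solved by one minimum cut [21].

#### 3.1.4 Efficient Implementation

Algorithm 2 scans $S$ three times: for the counts, for $\mu$, and for the copies. Counters are allocated once, and only touched entries are reset.

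The cells in line 5 are enumerated coordinate by coordinate, each coordinate descending from the interval that contains $\sigma_n(t)$. That interval contributes zero to the sum, so every feasible partial choice extends. Enumeration therefore costs $O(N)$ per copy.

Copies are grouped by cell in $N$ distribution passes, one per coordinate, at cost $O(N^2)$ per copy. A pass uses at most $w/w'+2$ sequential output files. We thus allow several output streams, unlike the strict W-Stream model.

### 3.2 Analyses

#### 3.2.1 Complexity Analyses

The first lemma bounds a *number* of tuples, however uneven their masses are.

**Lemma 1 (Counting Inequality).** Let $S\subseteq R$ and $y_1,\dots,y_N>0$. The set $F=\{t\in S: t[X]c_n(t)\ge y_n\ \forall n\}$ satisfies
$$|F|\le|S|\,\rho^*\Big/\Big(\prod_ny_n\Big)^{1/N}.$$

*Proof.* For $z>0$, let $V_n(z)$ be the set of values of dimension $n$ that occur in at least $zy_n$ tuples of $S$. If $t\in F$ and $z\le1/t[X]$, then $t$ lies in the subtensor spanned by these sets. By the definition of $\rho^*$ and the AM–GM inequality,
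$$\sum_{t\in F}t[X]\,\mathbf 1\big[z\le1/t[X]\big]\le\rho^*\prod_n|V_n(z)|^{1/N}\le\frac{\rho^*}{(\prod_ny_n)^{1/N}}\cdot\frac1N\sum_ny_n|V_n(z)|.$$
Integrate over $z>0$. The left side gives $|F|$, and $\int_0^\infty y_n|V_n(z)|\,dz=|S|$ for every $n$. ∎

**Lemma 2 (One Split).** Algorithm 2 has the following properties.

(a) If $x^*\in Q$, the cell containing $x^*$ receives all tuples of $S\cap B^*$, except for tuples of total mass at most $\eta M_{B^*}$.

(b) For every $\gamma\in(0,1/2]$, the expected number of copies is at most $|S|\,e^{\gamma\Gamma}\big(1+\frac N{\gamma w'}\big)^N$.

*Proof.* We first show that
$$\mu-\Gamma\le\ln\rho^*.\tag{1}$$
For $t\in S'$, round $\sigma(t)$ down to a point $z$ of $l+N\mathbb Z^N$. At most $(1+w/N)^N$ points arise, and $\bar\sigma(t)\ge s$ implies $\bar z\ge s-N$. By Lemma 1 with $y_n=\eta e^{z_n}/N$, each point with $\bar z\ge s-N$ accounts for at most $|S|\rho^*(N/\eta)e^{N-s}$ tuples. So at most $|S|Ae^{-s}$ tuples of $S'$ have $\bar\sigma(t)\ge s$, where $A=\rho^*e^\Gamma/4$. Therefore
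$$e^{\mu/2}\le\int_0^\infty\min(1,A/v^2)\,dv=2\sqrt A,$$
which is (1).

(a) Suppose that $\sigma(t)\ge x^*$. Then $t\in S'$, and the cell containing $x^*$ has $l_n-w'<p_n\le\sigma_n(t)$. By (1),
$$\sum_n(\sigma_n(t)-p_n-w')_+\le\sum_n(\sigma_n(t)-x^*_n)=N(\bar\sigma(t)-\ln\rho^*)\le D(t).$$
So this cell receives $t$.

Any other tuple has $\sigma_n(t)<x_n^*<l_n+w$ for some $n$, and hence $t[X]<\eta e^{x^*_n}/(Nc_n(t))$. For each value in $B^*_n$, such tuples have total mass at most $\eta e^{x^*_n}/N$. The loss is thus at most $\sum_n|B_n^*|\eta e^{x_n^*}/N=\eta M_{B^*}$.

(b) Let $\beta=\gamma/N$. The number of copies of $t$ is at most
$$e^{\beta D(t)}\prod_n\ \sum_{p_n\le\sigma_n(t)}e^{-\beta(\sigma_n(t)-p_n-w')_+},$$
where $p_n$ ranges over the grid points of coordinate $n$. The $N$ sums are independent, and each has expectation
$$\frac1{w'}\int_0^\infty e^{-\beta(v-w')_+}dv=1+\frac1{\beta w'}.$$
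Put $v_t=e^{(\bar\sigma(t)-\mu)/2}$ on $S'$ and $v_t=0$ on $S\setminus S'$. Then $e^{\beta D(t)}=e^{\gamma\Gamma}v_t^{2\gamma}$ on $S'$. The mean of $v_t$ over $S$ is 1, so $\sum_tv_t^{2\gamma}\le|S|$ by concavity. ∎

From now on, let
$$f=\big(CN\ln(1/\varepsilon)/h\big)^N,$$
where $C$ is an absolute constant large enough to absorb all factors $2^{O(N)}$ below.

**Theorem 1 (Size, Time and Memory).** The final pieces have expected total size at most $f|R|$. Lines 1–3 of Algorithm 1 take expected time $O(N^2|R|\log^*|R|+f|R|)$ and use $O((1+1/h)\sum_n|R_n|)$ words of memory.

*Proof.* Consider round $i$ of line 2, and let $\lambda_i=\ln u>40+\ln(1/\varepsilon)$. In this round $\Gamma\le3N\lambda_i$ and $w'=N\lambda_i^5$. By Lemma 2(b) with $\gamma=\lambda_i^{-2}$, the round multiplies the expected total size by at most
$$\exp(3N/\lambda_i+N/\lambda_i^3)\le\exp(4N/\lambda_i).$$

We have $\lambda_{i+1}=5\ln\lambda_i\le\lambda_i/2$. Hence there are $O(\log^*|R|)$ rounds, and the expected total size after round $i$ is at most $|R|e^{8N/\lambda_i}$. This is at most $e^8|R|$ while $\lambda_i\ge N$. It is at most $e^{N/5}|R|$ in the remaining $O(\log N)$ rounds.

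In line 3, $w/N\le e^{40}/\varepsilon$, so $N\le\Gamma=O(N\ln(1/\varepsilon))$. Taking $\gamma=N/(2\Gamma)$ bounds the last growth factor by $e^{N/2}(1+2\Gamma/h)^N$. This proves the size bound.

By Section 3.1.4, each round costs $O(N^2)$ per tuple read or copied, which gives the time bound. Memory holds the counters and $O((1+1/h)(1+\log|R|))$ output buffers, and $\log|R|\le\sum_n|R_n|$. ∎

#### 3.2.2 Accuracy

**Lemma 3 (Core).** Suppose that $S$ contains a $1-\varepsilon$ fraction of the mass of $B^*$ and that $x\le x^*$. Then $S$ has a nonempty subtensor $K$ in which every value of dimension $n$ has mass at least $\tau_n$, for all $n$.

*Proof.* Apply in-memory peeling to $S\cap B^*$. If every tuple disappeared, the mass of $S\cap B^*$ would be less than $\sum_n\tau_n|B^*_n|\le(1-\varepsilon)M_{B^*}$. ∎

**Theorem 2 (Approximation Guarantees).** For every outcome of the random shifts, G-Cube achieves ratio

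- $\theta Ne^h/(1-\varepsilon)$ with disk-based peeling,
- $Ne^h/(1-\varepsilon)$ with in-memory peeling, and
- $e^h/(1-2\varepsilon)$ with minimum cuts.

*Proof.* In line 2, $u$ exceeds $e^{40}$ and at least halves in each round. So the values of $\eta$ in lines 2–3 sum to at most $\varepsilon$. By Lemma 2(a), some final piece $(S,Q)$ has $x^*\in Q$ and retains a $1-\varepsilon$ fraction of the mass of $B^*$. Its corner satisfies $x\le x^*$ and $e^{\bar x}\ge e^{-h}\rho^*$. Let $K$ be as in Lemma 3, and note that
$$\Big(\prod_n\tau_n\Big)^{1/N}\ge(1-\varepsilon)e^{-h}\rho^*/N.\tag{2}$$

In-memory peeling never deletes a value of $K$. Its output is therefore nonempty and satisfies $M_B\ge\tau_n|B_n|$ for all $n$. Take the geometric mean over $n$ and apply (2).

For disk-based peeling, let $B$ be the subtensor at the start of the first iteration that removes a value of $K$, and let $i$ be the selected dimension. Since $B\supseteq K$, we have $\theta M_B/|B_i|\ge\tau_i$. The selection rule gives $\theta M_B\ge\tau_i|B_i|\ge\tau_n|B_n|$ for all $n$. Again take the geometric mean and apply (2).

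The minimum-cut objective is at least $\varepsilon M_{B^*}>0$ on the value sets of $B^*$. By AM–GM, any subtensor with positive objective has density at least $(1-2\varepsilon)e^{\bar x}$. ∎

#### 3.2.3 Theoretical Comparison with Grid Search

Take $h=\varepsilon$. For fixed $N$ and $\varepsilon$, in-memory peeling gives ratio $(1+O(\varepsilon))N$ in expected time $O(|R|\log^*|R|)$. For fixed $\theta>1$, disk-based peeling gives ratio $(1+O(\varepsilon))\theta N$ within the $O(|R|\log L)$ bound for a single run of D-Cube. For growing $N$ and fixed $\varepsilon$, minimum cuts give ratio $1+O(\varepsilon)$ in expected time $2^{O(N\log N)}|R|^{O(1)}$.

A plain grid of side $h$ on $Q_0$ has at most $(1+(2\ln|R|+1)/h)^N\le(e|R|^2)^{N/h}$ cells. Taking $h=N$ and $S=R$ in every cell therefore gives ratio $2^{O(N)}$ in polynomial time.

### 3.3 Linear Time for Binary Matrices

**Theorem 3 (Directed Graphs).** For binary $R$ with $N=2$, a $2(1+\varepsilon)$-approximation can be found deterministically in time $O(\varepsilon^{-2}|R|+\varepsilon^{-4}\log^4|R|)$.

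*Proof.* Let $b=1+\varepsilon$. For integers $0\le i,j\le\log_b|R|$, let $R^{ij}$ be spanned by the $r_i$ rows of mass at least $b^i$ and the $q_j$ columns of mass at least $b^j$. In decreasing order of $s=i+j$, peel $R^{ij}$ with thresholds $(b^i,b^j)$. Return the first nonempty result, whose density is at least $b^{s/2}$.

Apply Lemma 3 with no loss and $x=x^*$. Values of the resulting core have mass at least $\max(1,\tau_n)$. Rounding these two numbers down to powers of $b$ shows that the search stops with $b^{s/2}\ge\rho^*/(2b)$.

Both $\sum_ib^ir_i$ and $\sum_jb^jq_j$ are at most $b|R|/\varepsilon$. Hence
$$\sum_{i+j=s}|R^{ij}|\le\rho^*\sum_{i+j=s}\sqrt{r_iq_j}\le\rho^*b^{-s/2}\sum_{i+j=s}\frac{b^ir_i+b^jq_j}2\le\rho^*b^{-s/2}\,\frac{b|R|}\varepsilon.$$
Over the visited values of $s$, this geometric series sums to $O(|R|/\varepsilon^2)$. To retrieve each $R^{ij}$, bucket the tuples once by their rounded row and column masses. Inspecting all buckets for all pairs costs $O(\varepsilon^{-4}\log^4|R|)$. ∎

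## 4 Results and Discussion

We now let $N$ be part of the input and answer three questions.

- **Q1. Exact Solutions:** Can the optimum be found in polynomial time?
- **Q2. Dependence on the Order:** Can the exponential overhead be avoided by accepting a worse ratio?
- **Q3. Polynomial Ratios:** Is a guarantee like θN NP-hard?

### 4.1 Q1. Exact Solutions

**Theorem 4 (NP-hardness).** Maximizing $\rho$ is NP-hard for weighted $2\times\dots\times2$ tensors given as lists of tuples.

*Proof.* We reduce from $k$-Clique on the vertex set $[N]$, with $N\ge4$. Let $z$ be the positive integer maximizing $z2^{-z/N}$. It is unique because the function is unimodal and $2^{1/N}$ is irrational. Also $N<z\le2N$. Put mass $z-k$ at the origin of $\{0,1\}^N$, mass 1 at each unit vector, and mass $\delta=N^{-2}(6N)^{-N}$ at the indicator vector of each edge.

Taking $B_n=\{0,1\}$ for $n\in U$ and $B_n=\{0\}$ otherwise gives density
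$$\phi(|U|)+\delta E(U)2^{-|U|/N},\qquad\phi(u)=(z-k+u)2^{-u/N},$$
where $E(U)$ counts induced edges. Any other subtensor has mass below $2<\phi(k)$.

The function $\phi$ has its unique integer maximum at $k$. For $0\le u\le N$, the number $(2\phi(u))^N$ is an integer and $2\phi(u)\le6N$. So $\phi(k)-\phi(u)\ge(6N)^{-N}>\delta E(U)$ whenever $u\ne k$. The optimum is therefore a $k$-set inducing the most edges. ∎

### 4.2 Q2. Dependence on the Order

Both remaining reductions use the following encoding. For a nonempty multiset $P$ of subsets of $[d]$ and $\kappa>0$, let
$$F(U)=|\{p\in P:p\subseteq U\}|,\qquad\Phi=\max_{U\subseteq[d]}F(U)e^{-\kappa|U|/d}.$$

**Lemma 4 (Encoding Sets as Shapes).** Let $J=\lceil e^{2\kappa}\rceil$, and suppose that $|P|J\le2^d$. In time polynomial in $d|P|J$, one can build a binary relation with $N=2d$ and $|R|=|P|J$ such that $J\Phi/2\le\rho^*\le2J\Phi$.

*Proof.* Create a tuple for each $p\in P$ and $j\in\{0,\dots,J-1\}$. In dimension $n\le d$, its value is $j$ if $n\in p$ and 0 otherwise. The last $d$ dimensions hold a distinct $d$-bit name for the tuple.

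Given $U$, take $B_n=\{0\}$ for $n\in[d]\setminus U$ and all values in the other dimensions. The mass is at least $JF(U)$. The volume is at most $J^{|U|}2^d\le2^{N}e^{2\kappa|U|}$. This proves the lower bound.

Conversely, given $B$ and $s\in(0,1]$, let $U_s=\{n\le d:|B_n|\ge sJ\}$. Each $p$ contributes at most
$$\min\big(J,\min_{n\in p}|B_n|\big)=J\int_0^1\mathbf 1[p\subseteq U_s]\,ds$$
tuples to $B$. Hence $M_B\le J\int_0^1F(U_s)\,ds$. Since $|U_s|\le N/2$,
$$F(U_s)\le\Phi J^{|U_s|/N}\le\Phi\prod_{n\in U_s}(|B_n|/s)^{1/N}\le\Phi s^{-1/2}\prod_{n=1}^N|B_n|^{1/N}.$$
Integrating gives the upper bound. ∎

We use the formula-size form of Almost-ETH [13], also called Weak ETH. We assume neither ETH nor Gap-ETH; see [14] on the status of the former.

**Hypothesis 1.** For no $\gamma>0$ can 3SAT on formulas of size $s$ be decided in time $2^{O(s^{1-\gamma})}$.

For randomized algorithms, read the hypothesis with randomized time. We also use Dinur's PCP theorem [15], followed by the linear-size regularizations of [16, 17].

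**Fact 1.** There are a constant $\delta>0$ and a polynomial-time map from 3-CNF formulas of size $s$ to formulas with $\nu\le s\,\mathrm{polylog}\,s$ variables, three variables per clause, and exactly five occurrences per variable. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least $\delta\nu$ clauses of the output.

**Theorem 5 (Nearly Exponential Time or Ratio).** Under Hypothesis 1, for no $\gamma\in(0,1)$ does an algorithm achieve ratio $2^{N^{1-\gamma}}$ in time $2^{N^{1-\gamma}}|R|^{O(1)}$, even on binary relations.

*Proof.* Take a formula from Fact 1, and let $g=\lceil\nu^{\gamma/4}\rceil$. Its number of clauses is a multiple of 5. Make it a multiple of $g$ by adding fewer than $g$ gadgets, each consisting of five copies of a clause on three new variables. Keep the name $\nu$ for the number of variables; the gap remains $\Omega(\nu)$. Divide the clauses into $r=5\nu/(3g)$ groups of size $g$.

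*The set family.* For each variable $i$, introduce bits $y_i$ and $y_i'$. Let $d=2\nu$, and identify a set $U\subseteq[d]$ with a setting of these bits. For group $j$, let $V_j$ be the number of its clauses violated by $y$, and let
$$Y_j=g+\sum_{\text{occurrences of a variable }i\text{ in group }j}(y_i+y'_i),\qquad F_j=Y_j^3-V_j.$$
Then $g\le Y_j\le7g$.

The polynomial $F_j$ has nonnegative integer coefficients. To see this, first give every occurrence its own formal variables. Each clause contributes to $V_j$ a product of three factors of the form $y$ or $1-y$. So $V_j$ has constant term at most $g\le g^3$. Its other monomials have coefficient $\pm1$ and degree at most 3, and all of them appear in $Y_j^3$. Identifying variables preserves nonnegativity.

Expand $\prod_jF_j$ as a sum of monomials with repetitions, and let $P$ list their supports. Then $F(U)=\prod_jF_j(U)$ and $|P|=F([d])\le(7g)^{3r}$.

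*The gap.* Let $\kappa=15d/(4g)$. Since $\sum_jY_j=rg+5|U|$,
$$F(U)e^{-\kappa|U|/d}=e^{3r/4}\prod_j\Big(Y_j^3e^{-3Y_j/(4g)}\Big)\Big(1-\frac{V_j}{Y_j^3}\Big).$$
The function $Y^3e^{-3Y/(4g)}$ is maximized at $Y=4g$. Let $\Phi_0=e^{3r/4}(4g/e)^{3r}$.

If $y$ is satisfying, then $y'=1-y$ gives $Y_j=4g$ and $V_j=0$ for all $j$. So $\Phi=\Phi_0$. If the formula is unsatisfiable, every $U$ has $\sum_jV_j=\Omega(\nu)$. Using $1-V_j/Y_j^3\le\exp(-V_j/(7g)^3)$, we get
$$\Phi\le\Phi_0\exp(-\Omega(\nu/g^3))=\Phi_0\exp(-\Omega(\nu^{1-3\gamma/4})).$$

*The size.* We have $|P|J=2^{O(\nu^{1-\gamma/4}\log\nu)}\le2^d$ for large $\nu$. Lemma 4 gives a relation of order $N=4\nu$ and loses only a factor 4 of the gap. The gap in $\rho^*$ therefore exceeds $2^{N^{1-\gamma}}$. The assumed algorithm would decide the original formula in time $2^{O(s^{1-\gamma/5})}$. ∎

Thus the power of $N$ in the exponent cannot be lowered in either bound of Section 3.2.3: time $2^{O(N\log N)}|R|^{O(1)}$ for constant ratio, or ratio $2^{O(N)}$ for polynomial time.

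### 4.3 Q3. Polynomial Ratios

For a graph on an even number $d$ of vertices, let OPT be the largest number of edges induced by $d/2$ vertices. In the problem *Densest-Half*$(\delta)$, we are given a graph of maximum degree 13 and an integer $\ell$. We must distinguish $\mathrm{OPT}\ge\ell$ from $\mathrm{OPT}\le\ell-\delta d$.

Rashkovits [18, Theorem 2] shows, for some constant $\delta>0$, the NP-hardness of distinguishing $\mathrm{OPT}\ge\ell$ from $\mathrm{OPT}<(1-\delta)\ell$ when all degrees are 12 or 13. Such graphs have $\mathrm{OPT}\ge d$, so Densest-Half$(\delta)$ is NP-hard. That result rests on statements in a 2026 OpenAI preprint on uniform sparsest cut, which we have not verified. The reduction below is unconditional.

**Theorem 6 (Hardness of Polynomial Ratios).** For every $\delta\in(0,1)$ there is $c>0$ with the following property. If some polynomial-time algorithm achieves ratio $|R|^c$, or any fixed polynomial in $N$, on binary relations, then Densest-Half$(\delta)$ is in P.

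*Proof.* We may assume $0\le\ell\le13d/4$. Let $q=\lceil3750/\delta\rceil$. Form a list containing each edge once and each singleton $q$ times. Its length $\Lambda$ lies between $qd$ and $3qd/2$. Let $\phi(U)$ be the fraction of the list contained in $U$.

*A constant gap.* With $z=2|U|/d-1\in[-1,1]$,
$$\phi(U)e^{-2|U|/d}=\frac{qd}{2e\Lambda}\Big[(1+z)e^{-z}+\frac1q\cdot\frac{2E(U)}d\,e^{-z}\Big].$$
Let $\omega=2\,\mathrm{OPT}/d\le13/2$. An optimal half has $\phi(U)\ge1/3$ and makes the bracket equal to $1+\omega/q$.

For any $U$, the degree bound gives $2E(U)/d\le\omega+13|z|$. Moreover, $e^{-z}\le\min(e,1+2|z|)$ and $(1+z)e^{-z}\le1-z^2/6$. So the bracket is at most
$$1-\frac{z^2}6+\frac{\omega+50|z|}q\le1+\frac\omega q+\frac{3750}{q^2}\le1+\frac{\omega+\delta}q.$$

The two cases differ by at least $2\delta$ in $\omega$. Put $\alpha=\frac{qd}{2e\Lambda}\big(1+\frac{2\ell/d-\delta}q\big)\le1$ and $\xi=\delta/(12eq)$. In the first case, an optimal half has $\phi(U)e^{-2|U|/d}\ge\alpha+4\xi$. In the second, every $U$ has value at most $\alpha$.

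*Amplification.* On the list, build a constant-degree regular graph whose nontrivial normalized eigenvalues are at most $\xi$ in absolute value [22]. A random $r$-step walk stays in a set of density $\phi$ with probability at most $(\phi+\xi)^r$. If $\phi>6\xi$, this probability is at least $\phi(\phi-2\xi)^r$ [19; 20, Theorems 3.6 and 3.9].

For every $r$-step walk, put the union of the visited sets into $P$. Take $\kappa=2r$. In the two cases, respectively,
$$\Phi\ge|P|(\alpha+2\xi)^r/3\qquad\text{and}\qquad\Phi\le|P|(\alpha+\xi)^r.$$

Let $r=\lceil C'\log d\rceil$ for a constant $C'\ge1$. For large $d$, Lemma 4 yields a binary relation with $N=2d$, size $2^{O(r)}$, and gap $2^{\Omega(r)}$. The hidden constants depend only on $\delta$. The gap therefore exceeds $|R|^c$ for some $c>0$, and it exceeds any prescribed power of $N$ when $C'$ is large. ∎

D-Cube makes at most $NL$ iterations. Theorems 5 and 6 therefore apply to it under *every* polynomial-time dimension-selection policy. Yet the proof of Theorem 2, with $S=R$, $x=x^*$ and no loss, shows that some sequence of selections always achieves $\theta N$. Good selections always exist, and the difficulty lies entirely in finding them.

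## 5 Conclusion

We asked what it costs to extend the guarantee of D-Cube to geometric average mass. The answer has three parts.

- **Almost Linear:** For fixed order, all guesses of the shape together need only O(|R|) tuples in expectation (Theorem 1).
- **Disk-Based:** For fixed order, the ratio θN extends up to a factor 1+ε, within the asymptotic time and memory bounds of D-Cube (Theorem 2).
- **Nearly Optimal in the Order:** Under Hypothesis 1, either the time or the ratio must be nearly exponential in N (Theorem 5).

These results are asymptotic. The constants in G-Cube are large, and we ran no experiments. It remains open whether the factor log\* |R| in the time, or the factor log N in the exponent, can be removed.

## References

1. K. Shin, B. Hooi, J. Kim, C. Faloutsos. Detecting group anomalies in tera-scale multi-aspect data via dense-subtensor mining. arXiv:1802.01065.
2. K. Shin, B. Hooi, C. Faloutsos. Fast, accurate, and flexible algorithms for dense subtensor mining. *ACM TKDD*, 2018.
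3. R. Kannan, V. Vinay. Analyzing the structure of large graphs. Technical report, 1999.
4. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
5. B. Bahmani, R. Kumar, S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *PVLDB*, 2012.
6. S. Khuller, B. Saha. On finding dense subgraphs. *ICALP*, 2009.
7. C. Ma, Y. Fang, R. Cheng, L. Lakshmanan, W. Zhang, X. Lin. Efficient algorithms for densest subgraph discovery on large directed graphs. *SIGMOD*, 2020.
8. S. Mitrović, T. Pan. Sparsification framework for directed densest subgraph. arXiv:2610.00846.
9. E. Grigorescu, M. Taziki. A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094.
10. L. Chen, C. Liu, R. Zhou, K. Liao, J. Xu, J. Li. Densest multipartite subgraph search in heterogeneous information networks. *PVLDB* 17(4):699–711.
11. L. Chen, C. Liu, R. Zhou, J. Xu, J. Li. From enumeration to covering: near-optimal densest P-partite subgraph search over large heterogeneous information networks. arXiv:2608.06906.
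12. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.
13. P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, 2026 revision.
14. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
15. I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
16. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
17. U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
18. S. Rashkovits. Constant-factor hardness for densest k-subgraph from a weighted cut gap. arXiv:2612.14509.
19. N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity*, 1995.
20. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
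21. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
22. N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.
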